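\documentclass[10pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=black,citecolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb E}
\newcommand{\Pp}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\cI}{\mathcal I}
\newcommand{\cJ}{\mathcal J}
\newcommand{\eps}{\varepsilon}
\newcommand{\smin}{s_{\min}}
\newcommand{\step}[2]{\medskip\noindent\underline{#1) \textbf{\emph{#2:}}}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title{Exact risk of ridge interpolators in \emph{factor} regression\\
-- a proof by one integration by parts}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\centerline{\bf Abstract}\medskip

Stojnic used Random Duality Theory to find the limiting \emph{excess prediction risk} of the
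minimum norm interpolator and of the ridge estimator in correlated Gaussian factor regression
models. We give a short direct proof of these results. The optimality conditions of both
estimators, and of least squares, form one linear system. A single Gaussian integration by parts
in that system gives first the fixed point equation and then two linear equations that determine
the risk. The other inputs are the Poincar\'e inequality and the standard tail bounds for the
extreme singular values of a matrix with iid normal entries. The interpolator is treated directly,
without a vanishing penalty. The feature covariance may have any condition number, and the
expected risk is obtained with an error of order one over the sample size.

\bigskip\noindent{\bf Index Terms: Factor regression; Minimum norm interpolation; Ridge
regression; Gaussian integration by parts}.

\section{Introduction}

An estimator that fits noisy data exactly can still predict well, and its risk need not be
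monotone in the number of features \cite{BHMM}. In linear regression models (LRM) with
proportionally growing dimensions these effects can be computed exactly \cite{Dicker,DW,HMRT}.
In factor regression models (FRM), where hidden factors drive both the features and the response,
risk bounds for interpolation were obtained in \cite{BSW}.

Stojnic \cite{S} then gave the exact answer for the Gaussian FRM with correlated factors, feature
noise and response noise. Theorem 2 of \cite{S} identifies the limiting means of the risk and of
the optimal objective of the minimum norm interpolator, and states that both quantities
concentrate. Theorem 4 does the same for the ridge estimator and adds its training error, its norm
and the size of a multiplier. The derivation compares each program with an auxiliary one through
Gordon's theorem \cite{Gordon}. It refers to other papers for the reverse comparison and for the
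passage from the auxiliary program to the estimator.

Here we work with the estimator itself. We prove a finite-sample statement
(Theorem~\ref{thm:main}) and read off the two limit theorems from it (Corollary~\ref{cor:limit}).

\section{Correlated factor regression --- mathematical setup}

The data are
\begin{equation}\label{eq:model}
y=\bar Z\bar\beta+e\in\R^m,\qquad X=\bar ZL+\bar E\in\R^{m\times n},
\end{equation}
with deterministic $\bar\beta\in\R^k$ and $L\in\R^{k\times n}$. The rows of $\bar Z$ are iid
$N(0,\Sigma_{\bar Z})$, the rows of $\bar E$ are iid $N(0,\Sigma_{\bar E})$ with
$\Sigma_{\bar E}\succ0$, and $e\sim N(0,\Sigma_e)$. These three objects are independent. We put
$\alpha=m/n$ and $\bar\sigma^2=\frac1m\tr\Sigma_e$. The excess risk of $\beta\in\R^n$ is
\[
R(\beta)=(\bar\beta-L\beta)^T\Sigma_{\bar Z}(\bar\beta-L\beta)+\beta^T\Sigma_{\bar E}\beta .
\]
Throughout, $\|\cdot\|$ is the Euclidean or operator norm, $\|\cdot\|_F$ is the Frobenius norm,
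and $(x,w)$ is the column vector obtained by stacking $x$ on $w$.

\subsection{From the FRM to an LRM}

The rows of $X$ have covariance $\Sigma=L^T\Sigma_{\bar Z}L+\Sigma_{\bar E}$. The estimators below
commute with rotations of the feature space, so we take $\Sigma=\diag(d_1,\dots,d_n)$. Set
\[
W=\frac{X\Sigma^{-1/2}}{\sqrt m},\qquad b=L^T\Sigma_{\bar Z}\bar\beta,\qquad
\theta=\Sigma^{-1/2}b,\qquad \tau^2=\bar\beta^T\Sigma_{\bar Z}\bar\beta-\|\theta\|^2 .
\]
The entries of $W$ are iid $N(0,1/m)$. The $j$th entry of $\bar Z\bar\beta$ has covariance $\theta$
with the $j$th row of $\sqrt m\,W$. Hence $\bar Z\bar\beta-\sqrt m\,W\theta$ is $N(0,\tau^2I)$ and
is independent of $W$ and $e$. Using this, and completing the square in $R$, we get
\begin{equation}\label{eq:lrm}
\frac{y}{\sqrt m}=W\theta+\eps,\qquad R(\beta)=\tau^2+\|\Sigma^{1/2}\beta-\theta\|^2,
\end{equation}
where $\eps\sim N(0,\Omega)$ is independent of $W$ and $\Omega=(\tau^2I+\Sigma_e)/m$. We write
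$\sigma_0^2=\tr\Omega=\tau^2+\bar\sigma^2$.

\subsection{Key ingredients}

\subsubsection{The three estimators}

Each estimator $\hat\beta$ solves a program
\begin{equation}\label{eq:prog}
\xi=\min_{\beta,z}\ \lambda\|\beta\|^2+\frac1m\|z\|^2\qquad\text{subject to}\qquad X\beta-y-z=0 .
\end{equation}
For the \emph{minimum norm interpolator} (called GLS in \cite{S}), $m<n$, $\lambda=1$, and $z$ is
held at $0$. For the \emph{ridge estimator}, $\lambda>0$. For \emph{least squares} (LS), $m>n$ and
$\lambda=0$. Let $\nu\in\R^m$ be the Lagrange multiplier of the constraint, and let
$\nu_1=\sqrt n\,\|\nu\|$.

\subsubsection{The scalar equation}

For $\gamma>0$ define
\[
t_i=\frac{\gamma d_i}{\lambda+\gamma d_i},\qquad
\omega=\begin{cases}0&\text{for GLS},\\ \gamma&\text{for ridge and LS},\end{cases}\qquad
\Phi(\gamma)=\omega+\frac1m\sum_{i=1}^nt_i .
\]
Replacing $\gamma$ by $q\gamma$, $q>0$, changes $t_i$ by $(q-1)t_i(1-t_i)/(1-t_i+qt_i)$ and
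$\omega$ by $(q-1)\omega$. Therefore
\begin{equation}\label{eq:slope}
|\Phi(q\gamma)-\Phi(\gamma)|\ \ge\ \frac{|q-1|}{q+1}\Big(\Phi(\gamma)-\frac1m\sum_it_i^2\Big).
\end{equation}
In all three cases $\Phi$ is continuous and strictly increasing, with $\Phi(0+)<1<\Phi(\infty)$.
From now on $\gamma$ is the solution of
\begin{equation}\label{eq:fp}
\Phi(\gamma)=1 .
\end{equation}
In particular $0\le\omega<1$. The answers will be expressed through
\begin{equation}\label{eq:defs}
T=\diag(t_i),\qquad \mu=(I-T)\theta,\qquad \Delta=1-\frac1m\tr T^2,\qquad
\rho=\frac{\sigma_0^2+\|\mu\|^2}{\Delta}.
\end{equation}
The number $\Delta$ is the denominator $1-\alpha a_2$ of the risk formulas in \cite{S}.

\subsubsection{Gaussian tools}

For a standard normal vector $g$ we use integration by parts and the Poincar\'e inequality
\cite[Theorem 3.20]{BLM}:
\[
\E[g_iF(g)]=\E[\partial_iF(g)],\qquad \Var F(g)\le\E\|\nabla F(g)\|^2 .
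\]
Our functions $F$ are rational, and $F$ and $\nabla F$ are square integrable. Their poles do no
harm. On almost every line parallel to an axis, $F$ is integrable, so it has no pole there and is
smooth. Both formulas then follow from their one-dimensional versions, by Fubini's theorem and by
tensorization of the variance. In our variables the second reads
\begin{equation}\label{eq:poin}
\Var F(W,\eps)\le\frac1m\E\|\nabla_WF\|_F^2+\|\Omega\|\,\E\|\nabla_\eps F\|^2 .
\end{equation}
We also use two tail bounds. If $G$ is an $l\times r$ matrix of iid standard normals,
$2\le r\le l$ and $t>0$, then
\begin{equation}\label{eq:sv}
\Pp\big(\|G\|>2\sqrt l+t\big)\le2\exp(-t^2/2),\qquad
\Pp\big(\smin(G)\le t\sqrt l\,\big)\le\frac{(tl)^{l-r+1}}{(l-r+1)!};
\end{equation}
see \cite[Corollary 5.35]{V} and \cite[proof of Lemma 4.1]{CD}. Nothing else is quoted in the proofs.

\subsection{Related literature and our contribution}

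For white response noise, (\ref{eq:lrm}) is an ordinary LRM, as noted in \cite{HMRT} for a latent
space model and in \cite[Section 4]{S}. The LRM formulas have two established kinds of proof.

The \emph{random matrix} proofs \cite{DW,HMRT,Bach} split the risk into bias and variance, each of
which contains a product of two resolvents. They start from a limit theorem for one resolvent, in
\cite{HMRT} the anisotropic local law of \cite{KY}. They differentiate it in a parameter to reach
the products, and let the penalty vanish to reach the interpolator. The account in \cite{Bach} is
brief because it takes the limit theorem as given. A recent quantitative calculus for one and two
resolvents is \cite{SD}. Unbounded condition numbers are handled, by much longer arguments, in
\cite{CM,MS}. The \emph{comparison} proofs, to which \cite{S} belongs, solve an auxiliary min-max
problem and then transfer information from optimal values to optimizers. Han and Xu \cite{HX} carry
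this out in full for the interpolator, under bounds on $\|\Sigma\|$ and $\frac1n\tr\Sigma^{-1}$.
Many of these papers cover non-Gaussian designs, and \cite{HX} finds the whole distribution of the
estimator. We do neither.

Several of our ideas are borrowed. Combining integration by parts with the Poincar\'e inequality is
a classical way to find the mean of a resolvent \cite{PS}, and the derivation of (\ref{eq:first})
below is an instance of it. Block linearization is also standard \cite{KY}. The closest work in
method is that of Bellec \cite{Bellec}, who applies Stein-type formulas to the derivatives of
penalized estimators to obtain data-driven estimates of their risk. Our equation (\ref{eq:one}) is
an averaged form of the generalized cross-validation relation, for which see \cite{Bellec,MS}.
Lee and Lee \cite{LL} observed that rotational invariance reduces correlated response noise to the
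trace of its covariance. Separating large from small eigenvalues, as in Lemma~\ref{lem:tame}, is
familiar from \cite{BLLT}.

Our contribution is a proof in which one identity, (\ref{eq:ibp}), does all the probabilistic
computation. Tested against constant vectors it gives the scalar equation. Tested against linear
functions of the estimator it gives the risk. This removes the auxiliary program, the spectral
limit theorem, the differentiation of limits, the bias--variance split and the limit
$\lambda\to0$. Since we compute expectations directly, no separate uniform integrability argument
is needed either.

\section{Precise excess risk analysis}

Fix $\delta\in(0,1)$ and assume
\begin{equation}\label{eq:ass}
\delta\le\alpha\le1/\delta,\qquad \Delta\ge\delta .
\end{equation}
Constants $C$ and $O(\cdot)$ depend only on $\delta$, and $m$ is large in terms of $\delta$. We
write $A\doteq B$ for $\|A-B\|=O(1/m)$. Multiplying $\bar\beta$ and $e$ by a scalar multiplies
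$R(\hat\beta)$, $\xi$, $\nu_1^2$, $\Sigma_e$ and $\rho$ by its square. Until
Theorem~\ref{thm:main} we therefore normalize $\rho=1$, so that $\sigma_0\le1$ and $\|\mu\|\le1$.

Call a random scalar, vector or matrix \emph{tame} if, for every $p\ge1$, the $p$th moment of its
norm is at most $C(p,\delta)$ once $m\ge m_0(p,\delta)$. Sums and products of tame objects are
tame. The Gaussian vector $\eps$ is tame, and so is $W$ by (\ref{eq:sv}). Let $W'$ consist of
$n'\ge1$ fixed columns of $W$, where $|n'-m|\ge cm$ and $c=c(\delta)>0$. Then $1/\smin(W')$ is tame
as well. Indeed, (\ref{eq:sv}) and $j!\ge(j/3)^j$ give
$\Pp(\smin(W')\le t)\le(Ct)^{|n'-m|+1}$ for $n'\ge2$, and passing from two columns to one cannot
decrease $\smin$.

\subsection{All three estimators at once}

\begin{center}
\fbox{\begin{tabular}{ll}
\multicolumn{2}{l}{\textbf{The four steps}}\\[2pt]
1) \emph{Writing the optimality conditions} & 2) \emph{Bounding the inverse}\\
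3) \emph{Integrating by parts} & 4) \emph{Solving two linear equations}
\end{tabular}}
\end{center}

\step{1}{Writing the optimality conditions} Introduce the error vector, the rescaled multiplier and
the rescaled penalty,
\[
h=\Sigma^{1/2}\hat\beta-\theta,\qquad u=\frac{\sqrt m}{2\gamma}\,\nu,\qquad
K=\frac\lambda\gamma\,\Sigma^{-1}.
\]
Then $R(\hat\beta)=\tau^2+\|h\|^2$, $T=(I+K)^{-1}$ and $\mu=KT\theta$. Also put $\zeta=h-W^Tu$.

\begin{lemma}[Algebraic representation]\label{lem:alg}
For each of the three estimators,
\begin{equation}\label{eq:sys}
M\begin{pmatrix}h\\u\end{pmatrix}=\begin{pmatrix}-K\theta\\ \eps\end{pmatrix},
\qquad\text{where}\quad M=\begin{pmatrix}K&W^T\\W&-\omega I\end{pmatrix}.
\end{equation}
Moreover,
\begin{equation}\label{eq:alg}
T\zeta=h+\mu,\qquad \frac1m\|y-X\hat\beta\|^2=\omega^2\|u\|^2,\qquad
\frac\xi\gamma=\theta^T\mu+\mu^T\zeta-\eps^Tu .
\end{equation}
\end{lemma}

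\begin{proof}
Stationarity in $\beta$ is $2\lambda\hat\beta+X^T\nu=0$, that is, $K(h+\theta)+W^Tu=0$. By
(\ref{eq:lrm}) the constraint is $Wh-\eps=z/\sqrt m$. Here $z=0$ for GLS, and otherwise
stationarity in $z$ gives $z=m\nu/2$. In both cases $z/\sqrt m=\omega u$. This proves
(\ref{eq:sys}) and the middle identity. The first identity follows from $\zeta=(I+K)h+K\theta$.
Finally, $\omega^2=\gamma\omega$ and the two rows of (\ref{eq:sys}) give
\[
\xi/\gamma=(h+\theta)^TK(h+\theta)+\omega\|u\|^2=-\theta^TW^Tu-\eps^Tu ,
\]
and $-W^Tu=\zeta-h=(I-T)\zeta+\mu$.
\end{proof}

\step{2}{Bounding the inverse} The diagonal blocks of $M$ may be tiny or zero. The condition
$\Delta\ge\delta$ ensures that rectangular blocks of $W$ make up for this.

\begin{lemma}[Stability]\label{lem:tame}
The matrix $M$ is almost surely invertible, and $M^{-1}$, $h$, $u$ are tame.
\end{lemma}

\begin{proof}
Let $c=\delta^2/5$, $\cI=\{i:K_{ii}<c\}$ and $\cJ=\{i:K_{ii}\le1/c\}$. Since $t_i=1/(1+K_{ii})$,
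(\ref{eq:fp}) and (\ref{eq:ass}) give
\[
|\cI|\le(1+c)^2\sum_it_i^2\le(1-c)m,\qquad
|\cJ|+2cn\ge\sum_i(2t_i-t_i^2)=(1+\Delta-2\omega)m .
\]
By the second inequality, either $\omega\ge c$ or $|\cJ|\ge(1+c)m$.

Let $(x,w)$ be a unit vector with $\|M(x,w)\|=\eta^2$, where $0\le\eta\le1$. The inner product of
$M(x,w)$ with $(x,-w)$ is $x^TKx+\omega\|w\|^2$, so this sum is at most $\eta^2$. Hence
$\|x_{\cI^c}\|$, $\|(Kx)_{\cJ}\|$ and $\sqrt\omega\,\|w\|$ are at most $C\eta$. The two block rows
of $M$ now give, for the column submatrices $W_\cI$ and $W_\cJ$,
\[
\|W_\cI x_\cI\|\le C(1+\|W\|)\eta,\qquad \|W_\cJ^Tw\|\le C\eta .
\]
It follows that $1\le\|x\|+\|w\|\le\Gamma\eta$ with
\[
\Gamma=C\Big(1+\frac{1+\|W\|}{\smin(W_\cI)}+\frac1{\smin(W_\cJ)}\Big),
\]
where the second term is omitted if $\cI=\emptyset$ and the third if $\omega\ge c$. The bounds on
$|\cI|$ and $|\cJ|$ make $\Gamma$ tame, and we have shown $\|M^{-1}\|\le\max(1,\Gamma^2)$. To bound
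$h$ and $u$, rewrite (\ref{eq:sys}) with a tame right side:
\begin{equation}\label{eq:shift}
M(h+\mu,u)=(-\mu,\ \eps+W\mu).\qedhere
\end{equation}
\end{proof}

\step{3}{Integrating by parts} Name the blocks of the symmetric matrix $M^{-1}$:
\[
M^{-1}=\begin{pmatrix}P&S^T\\S&-Q\end{pmatrix},\qquad q=\frac1m\E\tr Q=O(1).
\]
We have $Q\succeq0$, because $(x,w)=M^{-1}(0,f)$ satisfies $f^TQf=x^TKx+\omega\|w\|^2$. The
diagonal blocks of $MM^{-1}=I$ give
\begin{equation}\label{eq:blocks}
W^TS=I-KP,\qquad \tr(W^TS)=m-\omega\tr Q .
\end{equation}
All derivatives come from $d(M^{-1})=-M^{-1}(dM)M^{-1}$. For deterministic $A$ with $\|A\|\le1$,
the $W$-gradient of $\frac1m\tr(AM^{-1})$ has Frobenius norm at most
$\frac1m\sqrt{2(m+n)}\,\|M^{-1}\|^2$. So (\ref{eq:poin}) gives
\begin{equation}\label{eq:trace}
\Var\Big(\frac1m\tr(AM^{-1})\Big)=O(m^{-2}).
\end{equation}
For the solution of (\ref{eq:sys}) we get
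\begin{equation}\label{eq:diff}
dh=-P\,dW^Tu-S^T(dW\,h-d\eps),\qquad du=-S\,dW^Tu+Q\,(dW\,h-d\eps).
\end{equation}

Take a test vector $\phi=v+Bh$, with deterministic $v\in\R^n$ and $B\in\R^{n\times n}$ of norm at
most $1$. By (\ref{eq:diff}),
\[
\frac{\partial u_j}{\partial W_{ji}}=Q_{jj}h_i-S_{ji}u_j,\qquad
\frac{\partial\phi_i}{\partial W_{ji}}=-(BP)_{ii}u_j-(BS^T)_{ij}h_i .
\]
Integrating by parts in $u^TW\phi=\sum_{j,i}W_{ji}u_j\phi_i$ therefore yields
\[
\E\,u^TW\phi=\frac1m\E\Big[(\tr Q)\,h^T\phi-\tr(BP)\,\|u\|^2-u^TS\phi-h^TBS^Tu\Big].
\]
The last two terms in the bracket are tame, so they contribute $O(1/m)$. In the first two,
(\ref{eq:trace}) and Cauchy--Schwarz let us replace the traces by their means. Thus, uniformly in
$v$ and $B$,
\begin{equation}\label{eq:ibp}
\boxed{\ \E\,u^TW\phi\ \doteq\ q\,\E\,h^T\phi-\frac{\tr(B\,\E P)}m\,\E\|u\|^2 .\ }
\end{equation}

This identity also determines its own coefficients $q$ and $\E P$. Its derivation used only that
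the right side of (\ref{eq:sys}) is independent of $W$ and that the solution is tame. So it holds
equally for the right side $(f,0)$, with $f$ any deterministic unit vector, whose solution is
$(Pf,Sf)$. Taking $B=0$ and the supremum over $v$ and $f$, we obtain $\E\,W^TS\doteq q\,\E P$.
By (\ref{eq:blocks}) and $n=O(m)$,
\[
(K+qI)\,\E P\doteq I,\qquad \omega q+\frac qm\tr\E P\doteq1 .
\]
The second relation excludes $q=0$, so $q>0$. Multiply the first by $q(K+qI)^{-1}$, which has norm
at most $1$, and substitute in the second:
\[
\Phi(q\gamma)=\omega q+\frac qm\tr(K+qI)^{-1}\doteq1=\Phi(\gamma).
\]
By (\ref{eq:slope}), $\Delta|q-1|/(q+1)=O(1/m)$. Since $\Delta\ge\delta$, $q=O(1)$, $\|\E P\|=O(1)$
and $\|T\|\le1$, we conclude that
\begin{equation}\label{eq:first}
q\doteq1,\qquad \E P\doteq(K+I)^{-1}=T .
\end{equation}
The next lemma records what we need from this step.

\begin{lemma}[Moment identities]\label{lem:mom}
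For deterministic $v$ and $B$ of norm at most $1$,
\[
\E\,\zeta^T(v+Bh)\doteq\frac{\tr(BT)}m\,\E\|u\|^2,\qquad \E\,\eps^Tu\doteq-\sigma_0^2 .
\]
\end{lemma}

\begin{proof}
For the first claim, insert (\ref{eq:first}) in (\ref{eq:ibp}). For the second, replacing $W$ by
$UW$ with $U$ orthogonal preserves its law and turns $Q$ into $UQU^T$. Hence $\E Q=qI$. Since
$u=-SK\theta-Q\eps$, and $\eps$ is centered and independent of $W$, we get
$\E\,\eps^Tu=-q\tr\Omega\doteq-\sigma_0^2$.
\end{proof}

\step{4}{Solving two linear equations} Apply Lemma~\ref{lem:mom} with $v=0$, $B=I$. The second row
of (\ref{eq:sys}) gives $\zeta^Th=\|h\|^2-\omega\|u\|^2-\eps^Tu$, and $\frac1m\tr T=1-\omega$. So
\begin{equation}\label{eq:one}
\E\|h\|^2+\sigma_0^2\doteq\E\|u\|^2 .
\end{equation}
Apply it with $v=-T\mu$, $B=T$. By (\ref{eq:alg}), $\zeta^TT(h-\mu)=\|h\|^2-\|\mu\|^2$. So
\begin{equation}\label{eq:two}
\E\|h\|^2-\|\mu\|^2\doteq(1-\Delta)\,\E\|u\|^2 .
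\end{equation}
Subtracting gives $\Delta\,\E\|u\|^2\doteq\sigma_0^2+\|\mu\|^2$. We can now undo the normalization
of $\rho$ and state the result.

\begin{theorem}[Finite-sample characterization of the FRM estimators]\label{thm:main}
Consider the model (\ref{eq:model}) and any of the three estimators. Assume (\ref{eq:ass}) and
$m\ge m_0(\delta)$, and put
\[
R_*=\rho-\bar\sigma^2,\qquad \xi_*=\gamma\,(\sigma_0^2+\theta^T\mu).
\]
For $F$ equal to $R(\hat\beta)$, $\xi/\gamma$ or $\|u\|^2$, and $F_*$ equal to $R_*$,
$\xi_*/\gamma$ or $\rho$ respectively,
\[
|\E F-F_*|\le C(\delta)\,\frac\rho m,\qquad \Var F\le C(\delta)\,\frac{\rho\,(\rho+\|\Sigma_e\|)}m .
\]
\end{theorem}

\begin{proof}
If $\rho=0$, then $\mu$ and $\eps$ vanish, so $h$ and $u$ vanish by (\ref{eq:shift}), and $F=F_*$.
Otherwise scale to $\rho=1$. We have just shown $\E\|u\|^2\doteq\rho$. By (\ref{eq:one}),
$\E R(\hat\beta)\doteq\tau^2+\rho-\sigma_0^2=R_*$. Lemma~\ref{lem:mom} with $v=\mu$, $B=0$ gives
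$\E\,\mu^T\zeta\doteq0$, so (\ref{eq:alg}) yields $\E\,\xi/\gamma\doteq\theta^T\mu+\sigma_0^2$.

Up to additive constants, the three functions $F$ are $\|h\|^2$, $\mu^T(h-W^Tu)-\eps^Tu$ and
$\|u\|^2$. For each of them, (\ref{eq:diff}) and Lemma~\ref{lem:tame} bound $|dF|$ by a tame
multiple of $\|dW\|_F+\|d\eps\|$. Now apply (\ref{eq:poin}) with
$\|\Omega\|\le(1+\|\Sigma_e\|)/m$.
\end{proof}

\subsection{Excess risk of the GLS interpolator and of the ridge estimator}

\subsubsection{Compact forms}

Let $H=(\lambda I+\gamma\Sigma)^{-1}$, so that $T=\gamma\Sigma H$ and $I-T=\lambda H$. The
parameters $a_1,a_2$ of \cite{S}, called $a_{1,r},a_{2,r}$ there in the ridge case, are
\[
a_1=\bar\beta^T\Sigma_{\bar Z}\bar\beta-\gamma\,b^T(H+\lambda H^2)b=\tau^2+\|\mu\|^2,\qquad
a_2=\frac{\gamma^2}{\alpha^2n}\tr(\Sigma^2H^2)=\frac{1-\Delta}\alpha .
\]
The values in Theorem~\ref{thm:main} are thus
\begin{equation}\label{eq:c1}
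R_*=\frac{a_1+\alpha\bar\sigma^2a_2}{1-\alpha a_2},\qquad
\xi_*=\gamma\,\bar\beta^T\Sigma_{\bar Z}\bar\beta-\gamma^2\,b^THb+\gamma\bar\sigma^2 .
\end{equation}
The remaining quantities are linear in $\xi$ and $\|u\|^2$:
\begin{equation}\label{eq:rest}
\nu_1^2=\frac{4\gamma^2}\alpha\|u\|^2,\qquad \frac1m\|y-X\hat\beta\|^2=\omega^2\|u\|^2,\qquad
\|\hat\beta\|^2=\frac{\xi-\omega^2\|u\|^2}\lambda .
\end{equation}
Substituting $\xi_*$ for $\xi$ and $\rho=R_*+\bar\sigma^2$ for $\|u\|^2$ gives, in the same order,
\begin{equation}\label{eq:c2}
\frac{4\gamma^2\rho}\alpha,\qquad \omega^2\rho,\qquad
\gamma^2\,b^TH^2b+\frac{\gamma^2\rho}m\tr(\Sigma H^2).
\end{equation}
For the last one we used $\sigma_0^2=\Delta\rho-\|\mu\|^2$, $\Delta-\omega=\frac1m\tr(T-T^2)$ and
$T-T^2=\lambda\gamma\Sigma H^2$. Expressions (\ref{eq:c1}) and (\ref{eq:c2}) are those of
\cite[Theorems 2 and 4]{S}, where $d_i$ and $b_i$ are written $\mathbf s_i^2$ and
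$\bar{\mathbf c}_i$. (The factor $1/m$ in the training error is missing from the statement of
Theorem 4 there, but appears in its derivation.)

\subsubsection{Large dimensional limits}

In \cite{S} the scalar equation is solved after $n\to\infty$, and all limiting expressions are
assumed to be well defined and finite. The hypotheses below spell out this convention.

\begin{corollary}[Theorems 2 and 4 of \cite{S}]\label{cor:limit}
Consider GLS, or ridge with a fixed $\lambda>0$. Let $m/n$ and $\bar\sigma^2$ have finite limits,
the first one positive. Let $\hat\gamma>0$ satisfy $\lim_n\Phi(\hat\gamma)=1$. Suppose that, with
$\hat\gamma$ in place of $\gamma$, the expressions (\ref{eq:c1}) and (\ref{eq:c2}) have finite
limits and the denominator $1-\alpha a_2$ has a nonzero limit. Let $F$ be any of
\[
R(\hat\beta),\qquad \xi,\qquad \nu_1^2,\qquad \tfrac1m\|y-X\hat\beta\|^2,\qquad \|\hat\beta\|^2 .
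\]
Then $\E F$ converges to the limit of the corresponding expression. If $\|\Sigma_e\|=o(m)$, then
also $\Var F\to0$. In particular, when the limit is nonzero, for every $\epsilon>0$
\begin{equation}\label{eq:conc}
\Pp\big((1-\epsilon)\E F\le F\le(1+\epsilon)\E F\big)\longrightarrow1 .
\end{equation}
\end{corollary}

\begin{proof}
Apply (\ref{eq:slope}) at the point $\hat\gamma$ with $q=\gamma/\hat\gamma$. The left side tends to
$0$. The bracket on the right is nonnegative and has the same nonzero limit as $1-\alpha a_2$.
Hence $\gamma\to\hat\gamma$. Passing from $\hat\gamma$ to $\gamma$ therefore multiplies every $t_i$
and $1-t_i$ by $1+o(1)$, uniformly in $i$. The same is then true of $a_1$, $a_2$, $\xi_*$,
$b^TH^2b$ and $\tr(\Sigma H^2)$. Up to powers of $\gamma$, each is a sum of products of these
numbers with nonnegative coefficients. So (\ref{eq:c1}) and (\ref{eq:c2}) keep their limits, $\rho$
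is bounded, and (\ref{eq:ass}) holds for some $\delta$ and all large $n$. Theorem~\ref{thm:main},
(\ref{eq:rest}) and Chebyshev's inequality finish the proof.
\end{proof}

Three comments complete the comparison with \cite{S}.

\textbf{\emph{(i)}} The condition $\|\Sigma_e\|=o(m)$ says exactly that
$\Var(\|e\|^2/m)=2\tr(\Sigma_e^2)/m^2\to0$. It is implied by the boundedness convention of
\cite{S}, whose derivation replaces $\|e\|^2/m$ by $\bar\sigma^2$. It cannot be dropped. If
$\bar\beta=0$ and $\Sigma_e$ has rank one, each $F$ is a $\chi_1^2$ variable times an independent
factor.

\textbf{\emph{(ii)}} Theorem~\ref{thm:main} also covers vanishing limits. We have
$\xi_*\ge\gamma\Delta\rho$ and, by Cauchy--Schwarz,
$R_*\ge(1-\Delta)\rho\ge\alpha(1-\omega)^2\rho$. Here $\omega=0$ for GLS, while for ridge \cite{S}
divides by $1-\hat\gamma$ and so has $\lim\omega<1$. In that setting (\ref{eq:conc}) holds whatever
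the limit, for every $F$ except the ridge norm, under the scale-free noise condition
$\|\Sigma_e\|=o(m\rho)$. For a ridge norm that tends to zero, (\ref{eq:conc}) can fail: if $L=0$,
$\Sigma_e=I$, $d_1=1$ and the other $d_i$ vanish fast enough, then $m\|\hat\beta\|^2$ tends in law
to a multiple of $\chi_1^2$.

\textbf{\emph{(iii)}} The statements in \cite{S} also record the value of the auxiliary program
used to derive them, and they define $\nu_1$ inside that program. No auxiliary program occurs here,
and we assert nothing about it. Our $\nu_1$ comes from the multiplier of the actual program
(\ref{eq:prog}), and it has the limit $\hat\nu_1$ given in \cite{S}.

\subsection{Excess risk of the LS estimator}

For $\lambda=0$ we have $T=I$, $\mu=0$ and $\gamma=\Delta=1-1/\alpha$. Theorem~\ref{thm:main} then
gives the values in \cite[Corollary 3]{S},
\[
R_*=\frac{\alpha\tau^2+\bar\sigma^2}{\alpha-1},\qquad
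\xi_*=\frac{\alpha-1}\alpha\,(\tau^2+\bar\sigma^2).
\]
The training error equals $\xi$, and $\nu_1$ is as in (\ref{eq:rest}). For the norm, note that
$h=(W^TW)^{-1}W^T\eps$ has a rotation invariant law. Hence
\[
\E\|\hat\beta\|^2=\|\Sigma^{-1}b\|^2+\frac{\tr\Sigma^{-1}}n\,\E\|h\|^2,\qquad
\E\|h\|^2=\frac{\sigma_0^2}{\alpha-1}+O(\rho/m).
\]
Suppose that $\|\Sigma^{-1}b\|$, $\frac1n\tr\Sigma^{-1}$ and $\sigma_0$ are bounded, and that
$\|\Sigma^{-1}\|+\|\Sigma_e\|=o(m)$. Then $\|\hat\beta\|^2-\E\|\hat\beta\|^2\to0$ in probability.
Indeed, $h$ has the law of $\|h\|\,g/\|g\|$ with $g$ an independent standard normal vector, and
the variances of $\|h\|^2$, $\|g\|^2/n$, $g^T\Sigma^{-1}g/n$ and $\theta^T\Sigma^{-1}g/\sqrt n$
all tend to $0$.

\section{A numerical check}

To check the normalizations, take the uncorrelated GLS example of \cite{S}: $n=3m$, $k=m/2$,
$\Sigma_{\bar Z}=I$, $\Sigma_{\bar E}=I$, $LL^T=24I$, $\|\bar\beta\|=1$ and $\bar\sigma^2=0.2$.
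Then $\Sigma$ has $m/2$ eigenvalues equal to $25$ and the rest equal to $1$, and $\tau^2=0.04$.
Equation (\ref{eq:fp}) becomes $50\gamma^2-11\gamma-1=0$. This gives $\gamma\approx0.28916$,
$\Delta\approx0.48836$ and $\|\mu\|^2\approx0.01418$. Hence $R_*\approx0.3205$ and
$\xi_*\approx0.1031$, which are the theoretical entries of Table 1 in \cite{S}.

\section{Conclusion}

In the Gaussian FRM, the risks of the minimum norm interpolator, the ridge estimator and least
squares all follow from the two linear equations (\ref{eq:one}) and (\ref{eq:two}). These
equations and their coefficients come from one integration by parts in the optimality conditions.
With proportional dimensions, the only condition on the feature covariance is that the denominator
of the risk formula stay away from zero. Correlations in the response noise enter the limiting
means through $\tr\Sigma_e$ and the variance bounds through $\|\Sigma_e\|$.

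\end{document}
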